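# Sharp Limits of Probabilistic Elite Membership under Gaussian Noise and Capped Reevaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic elite membership (PEM) replaces the noisy rank weights of an evolution strategy by their expectations, which removes all dispersion due to evaluation noise. These expectations depend on the unknown objective values. We determine what fraction of the dispersion an implementable rule can be guaranteed to remove in one generation, for all candidate values, measured by mean squared distance from the PEM weights. The rule evaluates each of $\lambda$ candidates once and may add $K$ adaptive reevaluations. The noise is Gaussian with a known common variance.

For truncation selection with an elite fraction bounded away from 0 and 1, the optimal fraction is zero when $K=0$, and it is
$$\frac{2+o(1)}{\sqrt{\pi\log(\lambda/K)}}$$
when $K\ge1$ and $\lambda/K\to\infty$. A logistic membership rule with boundary reevaluation attains it. For the logarithmic weights of CMA-ES and $K\le\lambda$, the optimal fraction lies between $K/(2\lambda)$ and $16K/\lambda+o(1)$ as $\lambda\to\infty$. In both cases, guaranteeing a fixed share of the benefit of PEM takes order $\lambda$ reevaluations.

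## 1 Introduction

A rank-based evolution strategy (ES) moves its search distribution toward the candidates that look best. Under noise, repeating the evaluations of the same candidates gives a different update. Reevaluation reduces this dispersion, but with a fixed budget it leaves fewer generations.

Wang and Lu (2026) propose to keep generations cheap and to treat the uncertainty during selection. Their target, PEM, is the vector of expected rank weights given the candidates. They show that it preserves the mean update and has no conditional dispersion, and they interpret it as a Rao–Blackwellization. Their algorithm, RB-PEM, estimates it by a residual bootstrap with $K\ll\lambda$ reevaluations. Their default is $K=1$.

A classical Rao–Blackwellization conditions on a sufficient statistic, so the result can be computed from the data. PEM is a function of the true objective values. The accuracy bound of Wang and Lu (their Proposition 2) concerns a bootstrap centered at those true values. It leaves open how much of the benefit survives when the values are unknown. We answer this question for all estimators at once.

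Under Gaussian noise of known variance, our contributions are:

- **A lower bound.** For truncation weights, we construct a population on which no rule removes more than a $(2+o(1))/\sqrt{\pi\log(\lambda/K)}$ fraction of the dispersion, on average over relabelings of the candidates. This holds even if the reevaluations are noiseless.
- **A matching rule.** We give a rule that removes this fraction on every population. It needs only $K\ge1$, whereas with $K=0$ no positive fraction can be guaranteed.
- **A stronger limit for logarithmic weights.** With the default CMA-ES weights, reevaluating $K$ random candidates is optimal up to a constant factor and an additive $o(1)$.

The first two results assume an elite fraction bounded away from 0 and 1, and $\lambda/K\to\infty$. All three concern one generation and the worst case over candidate values. They are not regret bounds.

Section 3 defines the removable fraction. Section 4 presents the rule, and Section 5 states the results. The appendices contain the proofs.

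## 2 Related Work

**Uncertain ranks in ES.** UH-CMA-ES adapts evaluation effort to observed rank changes (Hansen et al., 2009), and Halim et al. (2026) direct samples to statistically tied candidates. Krause (2022) uses expected recombination weights under a surrogate model. The closest work is Wang and Lu (2026), from whom we take the PEM target, the dispersion criterion, the cap $K$, and the idea of reevaluating near the elite boundary. Expectations of perturbed selections also appear in Berthet et al. (2020), and logistic relaxations of top-$k$ selection in Amos et al. (2019).

**Compound decisions, and our position.** Hall and Miller (2009) study when the bootstrap is consistent for empirical ranks. Gu and Koenker (2023) treat selection as a compound decision problem, and Butucea et al. (2018) find minimax Hamming risks for selecting Gaussian means. Our target is the selection probability, and we measure error relative to hard ranking on the same population. We know of no earlier sharp bound for this ratio.

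Our construction places means at distance about $\sqrt{2\log(\lambda/K)}$ from the boundary, adapting a device from sparse estimation (Donoho and Johnstone, 1994). It compares a permutation prior with a product prior, as Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) do. Their constants grow with the separation of the means, which diverges here. We use an entropy argument in the style of Csiszár (1984), which also handles adaptive queries.

## 3 Preliminaries

### 3.1 One Noisy Generation

Fix candidates $x_1,\dots,x_\lambda$ with unknown values $\theta_i=f(x_i)$, where smaller is better. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Assumption 1 (Gaussian noise).** Each evaluation of candidate $i$ returns $\theta_i$ plus independent $N(0,1)$ noise.

Let $y_i$ be the first evaluation of candidate $i$, and $r_i$ its rank. For a weight map $w$, the PEM weights and the dispersion of hard ranking are
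$$w_i^\star=\mathbb E_\theta\, w(r_i),\qquad D(\theta)=\sum_i\operatorname{Var}_\theta w(r_i).$$

### 3.2 The Removable Fraction

A *$K$-rule* observes $y$, makes at most $K$ further evaluations of candidates, and outputs $a\in\mathbb R^\lambda$. It may be adaptive and randomized. Its risk is $R(\theta)=\mathbb E_\theta\sum_i(a_i-w_i^\star)^2$. The risk includes bias, since otherwise constant weights would be perfect. Hard ranking has $R=D$. The *removable fraction* is
$$\gamma=\sup_{K\text{-rules}}\ \inf_{\theta\in\mathbb R^\lambda}\Big(1-\frac{R(\theta)}{D(\theta)}\Big).$$
It is unchanged by rescaling $w$. An oracle for PEM would remove the fraction 1.

For fixed candidates and a fixed residual pool from earlier generations, RB-PEM is a $K$-rule. Our rules know the noise law exactly, which is what the pool is meant to learn. Information about $\theta$ from earlier generations is outside the model.

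Suppose the steps $x_i-m$ from the current mean $m$ are orthogonal and of equal length. Then $R/D$ is also the ratio of mean squared distances from the PEM *update* $\sum_iw_i^\star(x_i-m)$. Moreover, every $\theta$ then arises from some $f(x)=\frac12|x-x^\star|^2+\text{const}$. Our lower bounds therefore apply to estimating that update on strongly convex quadratics in dimension at least $\lambda$.

### 3.3 Truncation Selection

For truncation with $1\le\mu<\lambda$ elites, we scale the weights to $H_i=\mathbf 1\{r_i\le\mu\}$. Then PEM is $p_i=\mathbb EH_i$, and $D=\sum_ip_i(1-p_i)$.

**Assumption 2 (Proportional selection).** $\min(\mu,\lambda-\mu)\ge\rho\lambda$ for a fixed $\rho>0$.

Let $\tau_i$ be the $\mu$-th smallest entry of $y_{-i}=(y_j)_{j\ne i}$, so that $H_i=\mathbf 1\{y_i<\tau_i\}$. Put
$$q_i=\mathbb E[H_i\mid y_{-i}]=\Phi(\tau_i-\theta_i),\qquad \bar D=\sum_i\mathbb E\,q_i(1-q_i).$$
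Let $t$ solve $\sum_i\Phi(t-\theta_i)=\mu$, and put
$$H_i^\circ=\mathbf 1\{y_i<t\},\qquad p_i^\circ=\mathbb EH_i^\circ,\qquad D_\circ=\sum_ip_i^\circ(1-p_i^\circ).$$
For random vectors, $\|X\|^2=\mathbb E\sum_iX_i^2$, and products are taken coordinatewise. The letters $c,C$ denote positive absolute constants. The following comparisons are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, for every $\theta$:*

*(a) $D/2\le\bar D\le D$.*

*(b) $\|H-H^\circ\|\le D_\circ^{1/4}$. Both $H-p$ and $H-q$ lie within $D_\circ^{1/4}$ of $H^\circ-p^\circ$. In particular, $|\sqrt D-\sqrt{D_\circ}|\le D_\circ^{1/4}$.*

*(c) $D\ge c\min(D_\circ,D_\circ^2)$.*

## 4 Method: Logistic Membership with Boundary Reevaluation

Let $K\ge1$ and $\ell(u)=1/(1+e^u)$. Set
$$\beta=\sqrt{2\log(\lambda/K)},\qquad b=\beta+2\sqrt\beta,\qquad k=12+\lceil Ke^{-4\beta}\rceil,\qquad \eta=\beta^{-3/4}.$$
Under Assumption 2, the ranks used below exist once $\lambda/K$ is large.

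**Step 1: soften where the boundary is crowded.** Let $\chi_i=1$ if the $(\mu-k)$-th and $(\mu+k)$-th smallest entries of $y_{-i}$ differ by at most 2, and $\chi_i=0$ otherwise. Put $g_i=\chi_i\,\ell(b|y_i-\tau_i|)$.

**Step 2: reevaluate at the boundary.** According to a fair coin, reevaluate either ranks $\mu-K+1,\dots,\mu$ or ranks $\mu+1,\dots,\mu+K$. Let $F_i=1$ if $i$ is reevaluated and its two values lie on opposite sides of $\tau_i$, and $F_i=0$ otherwise.

**Step 3: output memberships.** Put $h_i=g_i+\eta F_i$. Output $a_i=1-h_i$ if $H_i=1$, and $a_i=h_i$ if $H_i=0$.

If normalized weights are needed, one can project $a$ onto $\{a\in[0,1]^\lambda:\sum_ia_i=\mu\}$. This convex set contains $p$, so the risk does not increase.

## 5 Theory

We show that (i) clearly good and clearly bad candidates can hide the ambiguous ones, (ii) the rule of Section 4 matches the resulting bound, and (iii) logarithmic weights leave still less to gain.

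### 5.1 Masking Limits Every Rule

**Proposition 1.** *Let Assumption 1 hold, let $\lambda=2\mu$, and let $n\ge2$ be even with $v:=\sqrt{2\log((\lambda-n)/n)}\ge1$. Let $\theta$ be a uniformly random arrangement of $n$ zeros and $(\lambda-n)/2$ copies each of $-v$ and $v$. Then $\sqrt D\ge\sqrt n/2-n^{1/4}$, and every $K$-rule satisfies*
$$D-\mathbb ER(\theta)\le\Big(\sqrt{n\varphi(0)/v}+2n^{1/4}+\sqrt{n\Phi(-v)}+\sqrt{K+\log(\lambda+1)}\Big)^2.$$
*This remains true if each reevaluation reveals $\theta_i$ exactly.*

For large $n$ and $v$, the $n$ middle candidates cause almost all of the dispersion, about $n/4$. Removing it would require giving them membership $1/2$. But outside a window of width about $1/v$ around zero, their observations are outnumbered by the tails of the outer groups. The proof is in Appendix B.

### 5.2 Softening and Reevaluation Cover Complementary Regimes

Logistic softening gains a fixed fraction, up to a small additive error.

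**Lemma 2.** *There is $\epsilon_b\to0$ such that, for all large $b$, all $v\in\mathbb R$, all $p\in[0,1]$ and $Z\sim N(v,1)$,*
$$\mathbb E\big[(\mathbf 1\{Z>0\}-p)^2-(\ell(-bZ)-p)^2\big]\ge(1-\epsilon_b)\frac{4\varphi(0)}b\,\Phi(v)\Phi(-v)-e^{-(b-\sqrt b)^2/2}.$$

When $D$ is small, softening alone is not enough. In that regime a single reevaluation detects a constant share of the errors. Define
$$Q=\mathbb E\sum_iF_i\,|H_i-p_i|.$$

**Lemma 3.** *Under Assumption 1, for every $M$ there is $c_M>0$ such that $D\le M$ implies $Q\ge c_MD$, for all $\lambda,\mu,\theta$ and $1\le K\le\min(\mu,\lambda-\mu)$.*

Appendix C proves both lemmas and combines them.

**Proposition 2.** *Under Assumptions 1 and 2, as $\lambda/K\to\infty$ with $K\ge1$, the rule of Section 4 satisfies*
$$D-R\ge(1-o(1))\,\frac{4\varphi(0)}\beta\,D$$
*uniformly in $\theta$ and $\mu$.*

### 5.3 The Removable Fraction for Truncation

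**Theorem 1.** *Consider truncation weights under Assumption 1.*

*(i) If $K=0$, then $\gamma=0$ for all $1\le\mu<\lambda$.*

*(ii) If Assumption 2 holds, $K\ge1$ and $\lambda/K\to\infty$, then*
$$\gamma=\frac{2+o(1)}{\sqrt{\pi\log(\lambda/K)}}.$$

The proof is in Appendix B.2. The default cap of Wang and Lu is thus the smallest that permits any guaranteed fraction. Further reevaluations help slowly. Raising $K$ from 1 to $\sqrt\lambda$ multiplies $\gamma$ by only $\sqrt2+o(1)$. A fixed positive $\gamma$ requires $K=\Omega(\lambda)$, which costs a constant factor in the number of generations.

### 5.4 Logarithmic Weights Leave Less to Gain

**Theorem 2.** *Let Assumption 1 hold, with $\mu=\lfloor\lambda/2\rfloor$ and $w(r)=\max\{\log((\mu+\frac12)/r),0\}$. As $\lambda\to\infty$, uniformly in $0\le K\le\lambda$,*
$$\frac K{2\lambda}\le\gamma\le\frac{16K}\lambda+o(1).$$
*The left side is achieved by reevaluating $K$ random candidates and averaging the old and new hard weights.*

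At a small fixed overhead $\alpha=K/\lambda$ and large $\lambda$, the removable fraction is therefore of order $1/\sqrt{\log(1/\alpha)}$ for truncation and of order $\alpha$ for logarithmic weights.

### 5.5 The Noise Tails Matter

Assumption 1 cannot be weakened to finite variance in Theorem 1.

**Proposition 3.** *For truncation weights and independent noise with density $e^{-|z|}/2$, we have $\gamma\ge1/16$ already for $K=0$.*

Appendix D proves Theorem 2 and Proposition 3.

## 6 Conclusion

Under Gaussian noise, with proportional truncation or logarithmic weights, no estimator using $o(\lambda)$ reevaluations can guarantee a fixed share of the dispersion reduction offered by PEM. A better residual pool cannot change this, because the bounds already grant the exact noise law. For truncation, a slowly vanishing share is attainable with one reevaluation, and we have found its exact asymptotic value.

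The constants in our rule were chosen for the proof, and the asymptotics give no numerical prediction at population sizes such as $\lambda=15$. Particular populations can allow much larger gains, so the results do not conflict with the experiments of Wang and Lu. A stronger guarantee would have to restrict the candidate values, use earlier information about them, or assume different noise tails.

## References

- Amos, B., Koltun, V., and Kolter, J. Z. The limited multi-label projection layer. arXiv:1906.08707, 2019.
- Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. Variable selection with Hamming loss. *Annals of Statistics*, 2018.
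- Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.
- Donoho, D. L. and Johnstone, I. M. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 1994.
- Greenshtein, E. and Ritov, Y. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes*, 2009. arXiv:0802.1319.
- Gu, J. and Koenker, R. Invidious comparisons: ranking and selection as compound decisions. *Econometrica*, 2023.
- Halim, E., Singh, H. K., and Ray, T. Confidence-based ranking with adaptive sampling for noisy black-box optimisation. arXiv:2607.14936, 2026.
- Hall, P. and Miller, H. Using the bootstrap to quantify the authority of an empirical ranking. *Annals of Statistics*, 2009.
- Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- Hansen, N., Niederberger, A. S. P., Guzzella, L., and Koumoutsakos, P. A method for handling uncertainty in evolutionary optimization with an application to feedback control of combustion. *IEEE Transactions on Evolutionary Computation*, 2009.
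- Krause, O. Recombination weight based selection in the DTS-CMA-ES. *PPSN*, 2022.
- Wang, S. and Lu, Z. Depth over fidelity in fixed-budget noisy evolution strategies. *ICML*, 2026. arXiv:2606.06555.

## A Comparison with a Fixed Threshold

Let $y^{(i)}$ be $y$ with coordinate $i$ redrawn. We use four standard facts (see Boucheron et al., 2013).

- **Efron–Stein.** $\operatorname{Var}T(y)\le\frac12\sum_i\mathbb E(T(y)-T(y^{(i)}))^2$.
- **Gaussian isoperimetry.** If $T$ is a 1-Lipschitz function of a standard Gaussian vector and $\Pr(T<u)=\Phi(z)$, then $\Pr(T<u-s)\le\Phi(z-s)$ for $s\ge0$.
- **Chernoff.** A sum $U$ of independent indicators with mean $s$ has $\Pr(U<s/2)\le e^{-s/8}$.
- **Pinsker.** $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Proof of Lemma 1.** (a) Jensen's inequality gives $\bar D\le D$. Redrawing $y_i$ changes the elite set exactly when it changes $H_i$. This has probability $2\mathbb Eq_i(1-q_i)$, and then exactly two coordinates of $H$ change. Efron–Stein, summed over the coordinates of $H$, gives $D\le2\bar D$.

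(b) The sets selected by $H$ and $H^\circ$ are nested. Hence $\sum_i(H_i-H_i^\circ)^2=|\sum_iH_i^\circ-\mu|$, whose mean is at most $\sqrt{D_\circ}$. The coordinatewise maps $X_i\mapsto X_i-\mathbb EX_i$ and $X_i\mapsto X_i-\mathbb E[X_i\mid y_{-i}]$ are contractions. They send $H$ to $H-p$ and $H-q$ respectively, and both send $H^\circ$ to $H^\circ-p^\circ$.

(c) If $D_\circ\ge16$, part (b) gives $D\ge D_\circ/4$. Otherwise, let $S,S'$ be independent copies of the elite set. Then
$$D=\tfrac12\mathbb E|S\triangle S'|\ge\Pr(S\ne S')\ge\min_{|A|=\mu}\Pr(S\ne A).$$
For $|A|=\mu$, the sums $\sum_{i\in A}(1-p_i^\circ)$ and $\sum_{j\notin A}p_j^\circ$ are equal, and their total is at least $D_\circ$. If some member of $A$ falls above $t$ and some nonmember falls below $t$, then $S\ne A$. Therefore $D\ge(1-e^{-D_\circ/2})^2\ge cD_\circ^2$. ∎

## B The Masking Construction

### B.1 Proof of Proposition 1

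By symmetry, $t=0$. Since $(\lambda-n)\Phi(-v)\le(\lambda-n)\varphi(v)/v=n\varphi(0)/v$, we have $n/4\le D_\circ\le n$. Lemma 1(b) gives the bound on $D$, which is the same for all arrangements.

Norms below also average over $\theta$. Let $u_i=1,\frac12,0$ when $\theta_i=-v,0,v$ respectively. Lemma 1(b) and Jensen's inequality give
$$\|H-H^\circ\|\le n^{1/4},\qquad \|p-u\|\le\|p-p^\circ\|+\|p^\circ-u\|\le n^{1/4}+\sqrt{n\Phi(-v)}.\tag{1}$$

**Step 1 (one observation).** By the choice of $v$, the joint density of $(\theta_i,y_i)$ at $y_i=z$ is $(n/\lambda)\varphi(z)$ times $\frac12e^{-vz}$, $1$ or $\frac12e^{vz}$, for $\theta_i=-v,0,v$. Consequently
$$\hat u_i:=\mathbb E[u_i\mid y_i]=\frac{1+e^{-vy_i}}{2+2\cosh(vy_i)}=\ell(vy_i).$$
The identity $(1+\cosh z)\,\ell(z)^2=e^{-z}/2$ yields
$$\|H^\circ-\hat u\|^2=n\int_0^\infty\varphi(z)e^{-vz}\,dz\le n\varphi(0)/v.\tag{2}$$

**Step 2 (all other information).** Let each reevaluation reveal $\theta_i$ exactly; the rule can simulate noisy answers from this. Let $\mathcal F$ be generated by $y$, the rule's random seed, and the answers.

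Write $P$ for the prior and $\Pi$ for the product of its marginals, and equip both with the same law of $y$ given $\theta$. The prior $P$ is $\Pi$ conditioned on the three counts being equal to their means. That is the most likely of at most $(\lambda+1)^2$ count vectors, so $\mathrm{KL}(P\|\Pi)\le2\log(\lambda+1)$. Each answer takes three values, so the chain rule gives
$$\mathbb E\,\mathrm{KL}(P_{\theta|\mathcal F}\|\Pi_{\theta|y})=\mathbb E\,\mathrm{KL}(P_{\theta|y}\|\Pi_{\theta|y})+I(\theta;\mathcal F\mid y)\le2\log(\lambda+1)+K\log3.$$
The measure $\Pi_{\theta|y}$ is a product under which $u_i$ has mean $\hat u_i$. Divergence from a product measure is at least the sum of the marginal divergences. Since $u_i\in[0,1]$, Pinsker's inequality in each coordinate gives
$$\|\mathbb E[u\mid\mathcal F]-\hat u\|^2\le K+\log(\lambda+1).\tag{3}$$

**Step 3 (projection).** Both $a$ and $H$ are $\mathcal F$-measurable. Hence
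$$\mathbb ER\ge\|p-\mathbb E[p\mid\mathcal F]\|^2=D-\|H-\mathbb E[p\mid\mathcal F]\|^2.$$
Apply the triangle inequality along $H,\ H^\circ,\ \hat u,\ \mathbb E[u\mid\mathcal F],\ \mathbb E[p\mid\mathcal F]$, and use (1)–(3). ∎

### B.2 Proof of Theorem 1

For any prior, $\gamma\le1-\inf_{\text{rules}}\mathbb ER/\mathbb ED$.

We may also *pad* a prior with candidates of known value $-A$ or $A$. Their evaluations carry no information about the other, active candidates. As $A\to\infty$, the active candidates occupy a fixed block of consecutive ranks with probability tending to one. By bounded convergence, $\mathbb ED$ and the Bayes risk converge to those of the problem on that block.

(i) Hard ranking shows $\gamma\ge0$. By padding, it suffices to treat $\lambda=2$ and $\mu=1$. Take $\theta=(V,-V)/\sqrt2$. Then $(y_1-y_2)/\sqrt2\sim N(V,1)$ is sufficient, and $p_1=1-p_2=\Phi(-V)$.

Give $V=-v,0,v$ the unnormalized masses $\frac12e^{v^2/2},\,1,\,\frac12e^{v^2/2}$. The integrated dispersion of each coordinate is at least $1/4$. The calculations of Steps 1 and 3 bound its integrated gain by
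$$\Big(\sqrt{\varphi(0)/v}+e^{v^2/4}\Phi(-v)\Big)^2,$$
which tends to zero as $v\to\infty$.

(ii) Put $L=\log(\lambda/K)$ and note that $4\varphi(0)/\sqrt{2L}=2/\sqrt{\pi L}$. Proposition 2 shows that $\gamma$ is at least the stated value.

For the converse, use $2\min(\mu,\lambda-\mu)$ active candidates and pad. This changes $L$ by $O(1)$, so we may assume $\lambda=2\mu$. Apply Proposition 1 with $n=2\lceil(K+\log\lambda)L^2\rceil$.

Since $(\log\lambda)/K\le L+1$, we have $\log(\lambda/n)=L-O(\log L)$. Hence $v\sim\sqrt{2L}$. Each of $\sqrt n$, $n\Phi(-v)$ and $K+\log(\lambda+1)$ is $o(n/v)$, and $D\ge(1-o(1))n/4$. Therefore $\gamma\le(1+o(1))4\varphi(0)/v$. ∎

## C Analysis of the Rule

### C.1 Proof of Lemma 2

By symmetry and continuity, assume $v>0$. The left side is affine in $p$, with slope
$$-2\int_0^\infty\ell(bz)\,[\varphi(z-v)-\varphi(z+v)]\,dz\le0.$$
It is therefore at least its value at $p=1$, namely
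$$G(v)=\varphi(v)\int\big(\mathbf 1\{z<0\}-\ell(bz)^2\big)e^{vz}e^{-z^2/2}\,dz.$$

Suppose $s=v/b<1$, and delete the factor $e^{-z^2/2}$. On $z>0$ this lowers the integral. On $z<0$ it raises the integral by at most $\int_0^\infty2e^{-bz}(z^2/2)\,dz=2/b^3$. A beta integral then gives
$$G(v)\ge\frac{\varphi(v)}b\Big(\psi(s)-\frac2{b^2}\Big),\qquad \psi(s)=\frac1s-\Gamma(s)\Gamma(2-s)=\frac1s-\frac{\pi(1-s)}{\sin\pi s}.$$
By Euler's product for the sine,
$$\frac{\sin\pi s}{\pi s(1-s)}=\prod_{j\ge1}\Big(1+\frac{s(1-s)}{j(j+1)}\Big)\ge1+s(1-s).$$
It follows that $\psi(s)\ge(1-s)/(1+s)$. We consider three ranges.

*Range $v\le\sqrt b$.* Here $\psi(s)-2/b^2\ge1-o(1)$. For independent standard normals $N_1,N_2$,
$$4\Phi(v)\Phi(-v)=\Pr(\max(|N_1|,|N_2|)>v)\le\Pr(N_1^2+N_2^2>v^2)=\varphi(v)/\varphi(0).$$
The claim follows.

*Range $\sqrt b\le v\le b-\sqrt b$.* For large $b$, we have $\psi(s)-2/b^2\ge(1-s)/3$. Also $\varphi(v)\ge v\Phi(-v)$ and $v(1-s)\ge\sqrt b-1$. Thus $G(v)\ge(\sqrt b-1)\Phi(-v)/(3b)$, which suffices.

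*Range $v\ge v_0:=b-\sqrt b$.* Here we use $G(v)\ge-\mathbb Ee^{-2b|Z|}$. This expectation decreases in $v\ge0$, being a convolution of symmetric unimodal functions. At $v_0$ it is at most $2\varphi(v_0)/b$. For large $b$, the sum of this quantity and $4\varphi(0)\Phi(-v_0)/b$ is at most $e^{-v_0^2/2}$. ∎

### C.2 Proof of Lemma 3

Call candidate $i$ *misplaced* if it has rank $\mu+1$ and $p_i\ge\frac12$, or rank $\mu$ and $p_i<\frac12$. Let $E_+$ and $E_-$ be the events that a candidate of the first and of the second kind exists. Put
$$T_+=\sum_iH_i(1-q_i),\qquad T_-=\sum_i(1-H_i)q_i.$$
Both have mean $\bar D$.

**Step 1 (every exchange exposes a misplaced candidate).** Consider the event that $i$ is elite in $y$ but not in $y^{(i)}$. The probabilities of these events sum to $\bar D$. On such an event, the candidate with value $\tau_i$ has rank $\mu+1$ in $y$ and rank $\mu$ in $y^{(i)}$. It is therefore misplaced in one of the two. Conditioning on $y$ in the first case and on $y^{(i)}$ in the second gives
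$$D/2\le\bar D\le\mathbb E[T_+\mathbf 1_{E_+}]+\mathbb E[T_-\mathbf 1_{E_-}].\tag{4}$$

**Step 2 (second moments).** Let $S^\star$ consist of $\mu$ candidates with the largest $p_i$, and let $\nu$ count the elites outside $S^\star$. Then
$$\mathbb E\nu=\sum_{i\in S^\star}(1-p_i)=\sum_{j\notin S^\star}p_j.$$
With $p_*=\min_{i\in S^\star}p_i$, this gives $D\ge p_*\mathbb E\nu+(1-p_*)\mathbb E\nu=\mathbb E\nu$. Efron–Stein gives $\operatorname{Var}\nu\le\bar D$. Hence $\mathbb E\nu^2\le D+D^2$.

Let $Y$ be the value of rank $\mu+1$, and let $\Lambda(z)=\sum_{i\in S^\star}\Phi(\theta_i-z)$. Every elite has $\tau_i=Y$, so $T_+\le\nu+\Lambda(Y)$.

For $1\le s<\mu$, choose $z$ with $\Lambda(z)=s$. Let $U$ count the members of $S^\star$ observed above $z$, and $V$ the nonmembers observed at or below $z$. These counts are independent, $\mathbb EU=s$, and $\nu\ge\min(U,V)$. Since $\Pr(U\ge1)\ge\frac12$, we get $\Pr(V\ge1)\le2\Pr(\nu\ge1)\le2D$.

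The event $\Lambda(Y)\ge s$ equals $\{Y\le z\}=\{V>U\}$. Splitting according to whether $U\ge s/2$ gives
$$\Pr(\Lambda(Y)\ge s)\le\Pr(\nu\ge s/2)+2De^{-s/8}.$$
For $s\ge\mu$ the left side is zero. Integration yields $\mathbb E(\Lambda(Y)-1)_+^2\le4\mathbb E\nu^2+256D$.

Multiplying $T_+\le1+\nu+(\Lambda(Y)-1)_+$ by $T_+$ and using the arithmetic–geometric mean inequality gives
$$T_+^2\le2T_++2\nu^2+2(\Lambda(Y)-1)_+^2.$$
Thus $\mathbb ET_+^2\le C(D+D^2)$. Negating all values and replacing $\mu$ by $\lambda-\mu$ gives the same bound for $T_-$. Cauchy–Schwarz in (4) now shows that, for an absolute $c_1>0$,
$$\Pr(E_+)+\Pr(E_-)\ge\frac{c_1D}{1+D}.\tag{5}$$

**Step 3 (a misplaced candidate often crosses back).** Fix $s\ge0$. Call $i$ *exceptional* if $p_i\ge\frac12$ and $\tau_i<\theta_i-1-s$, or if $p_i<\frac12$ and $\tau_i>\theta_i+1+s$.

Suppose $p_i\ge\frac12$, and write $\Pr(\tau_i<\theta_i-1)=\Phi(z)$. Then $\Phi(1)\Phi(z)\le1-p_i\le\frac12$, so $z\le1$. The order statistic $\tau_i$ is 1-Lipschitz. Isoperimetry and log-concavity of $\Phi$ give
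$$\Pr(i\text{ is exceptional})\le\Phi(z-s)\le\frac{\Phi(z)\Phi(1-s)}{\Phi(1)}\le4p_i(1-p_i)\Phi(1-s).$$
The case $p_i<\frac12$ is symmetric.

Choose $s=s(M)$ with $4\Phi(1-s)\le c_1/(2+2M)$. By (5), the expected number of misplaced candidates that are not exceptional is at least $c_1D/(2+2M)$. Each has $|H_i-p_i|\ge\frac12$ and is reevaluated with probability $\frac12$. It then crosses $\tau_i$ with probability at least $\Phi(-1-s)$. Hence $Q\ge c_1\Phi(-1-s)D/(8+8M)$. ∎

### C.3 Proof of Proposition 2

**Step 1 (the two gains add).** Put $e_i=|H_i-p_i|$ and $G_{\rm soft}=\mathbb E\sum_i(2g_ie_i-g_i^2)$. Expanding squares gives
$$D-R=\mathbb E\sum_i(2h_ie_i-h_i^2)=G_{\rm soft}+2\eta Q-2\eta\,\mathbb E\sum_iF_ig_i-\eta^2\,\mathbb E\sum_iF_i.$$
Given $y$, a fresh value of candidate $i$ crosses $\tau_i$ with probability $|H_i-q_i|$. Thus $\mathbb E\sum_iF_i\le2\bar D\le2D$.

If $e_i\ge\frac34$, then $g_i\le\frac12\le\frac23e_i$. The case $H_i=1$, $e_i<\frac34$ requires $p_i>\frac14$. For such $i$,
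$$\mathbb E[F_ig_iH_i]\le\mathbb E\big[(1-q_i)\,\mathbb E(g_iH_i\mid y_{-i})\big]\le\frac{(1-p_i)\varphi(0)}b\le\frac{2p_i(1-p_i)}b.$$
The case $H_i=0$, $e_i<\frac34$ is symmetric. So $\mathbb E\sum_iF_ig_i\le\frac23Q+4D/b$. Since $\eta=\beta^{-3/4}$,
$$D-R\ge G_{\rm soft}+\tfrac23\eta Q-o(D/\beta).\tag{6}$$

The flag $\chi_i$ depends only on $y_{-i}$. Apply Lemma 2 conditionally on $y_{-i}$, with $Z=\tau_i-y_i$ and target $p_i$. For large $\beta$ we have $b-\sqrt b\ge\beta+\sqrt\beta/2$, so
$$G_{\rm soft}\ge(1-o(1))\frac{4\varphi(0)}\beta\|\chi(H-q)\|^2-Ke^{-\beta^{3/2}/2}\max_i\Pr(\chi_i=1).\tag{7}$$

**Step 2 (counts near the threshold).** Put $\xi=D_\circ/K$ and $\pi_i=\Phi(-|\theta_i-t|)$, so that $D_\circ\le\sum_i\pi_i\le2D_\circ$. Let $X$ count the candidates with $\theta_i\le t$ and $y_i\ge t-1$, or with $\theta_i>t$ and $y_i\le t+1$. The number of $\theta_i\le t$ differs from $\mu$ by at most $\sum_i\pi_i$. Therefore
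$$\#\{j:y_j<t-1\}\ge\mu-X-2D_\circ,\qquad\#\{j:y_j\le t+1\}\le\mu+X+2D_\circ.\tag{8}$$

Hölder's inequality, applied to the likelihood ratio of a unit Gaussian shift, gives $\Phi(z+1)\le e^{\beta/2}\Phi(z)^{1-1/\beta}$. By concavity and $\lambda=Ke^{\beta^2/2}$, whenever $\xi\le\frac12$ and $\beta\ge2$,
$$\mathbb EX\le e^{\beta/2}\lambda^{1/\beta}(2D_\circ)^{1-1/\beta}=e^\beta K(2\xi)^{1-1/\beta}\le e^\beta K\sqrt{2\xi}.\tag{9}$$

Finally, $\Phi(-z-1)\le\Phi(-z)/3$ for $z\ge0$. It follows that
$$\Pr(t-1<y_i<t)\ge\tfrac23\pi_i,\qquad\Pr(t<y_i<t+1)\ge\tfrac23\pi_i.\tag{10}$$

**Step 3 (the error term in (7) is negligible).** Lemma 1(c) gives $D\ge cK\min(\xi,\xi^2)$. If $\xi\ge e^{-5\beta}$, the error term is at most $Ce^{10\beta-\beta^{3/2}/2}D$.

Suppose $\xi<e^{-5\beta}$, so that $2D_\circ\le k/4$ for large $\beta$. If $\chi_i=1$, then either the $(\mu-k)$-th smallest entry of $y_{-i}$ is at least $t-1$, or the $(\mu+k)$-th is at most $t+1$. By (8), in both cases $X\ge k-2D_\circ\ge k/2+3$.

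Since $X$ is a sum of independent indicators, its fourth factorial moment is at most $(\mathbb EX)^4$. By (9),
$$\Pr(\chi_i=1)\le(2\mathbb EX/k)^4\le64e^{20\beta}\xi^2.$$
The error term is then at most $Ce^{20\beta-\beta^{3/2}/2}D$. In both ranges of $\xi$, (6) and (7) give, uniformly in $\theta$,
$$D-R\ge(1-o(1))\frac{4\varphi(0)}\beta\|\chi(H-q)\|^2+\tfrac23\eta Q-o(D/\beta).\tag{11}$$

**Step 4 (three regimes).** Take any sequence of instances with $\beta\to\infty$. By passing to subsequences, it suffices to treat the following cases.

*Case 1: $D_\circ$ is bounded.* Then $D$ is bounded by Lemma 1(b), and $Q/D$ is bounded below by Lemma 3. Since $\eta\beta\to\infty$, (11) proves the claim.

*Case 2: $D_\circ\to\infty$ and $\xi<e^{-3\beta}$.* By (9), $\mathbb EX+2D_\circ=o(K)$. By (8), with probability tending to one, every observation in $[t-1,t+1]$ has rank in $\{\mu-K+1,\dots,\mu+K\}$. Let $\sigma_i$ indicate that $r_i$ lies in this range. Lemma 1(b) gives
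$$2Q=\mathbb E\sum_i\sigma_i(H_i-p_i)(H_i-q_i)\ge\|\sigma(H^\circ-p^\circ)\|^2-O(D_\circ^{3/4}).$$
Count the candidates observed within distance 1 of $t$ on the side opposite to $\theta_i$, taking either fixed side if $\theta_i=t$. By (10) and Chebyshev's inequality, there are at least $D_\circ/2$ of them with probability tending to one. Each has $(H_i^\circ-p_i^\circ)^2\ge\frac14$. As $D\sim D_\circ$, we obtain $Q\ge(1/16-o(1))D$, and we conclude as in Case 1.

*Case 3: $D_\circ\to\infty$ and $\xi\ge e^{-3\beta}$.* Now $k=o(D_\circ)$. By (10) and Chebyshev's inequality, with probability tending to one, each unit interval adjacent to $t$ contains at least $D_\circ/2$ observations, and the number below $t$ is within $D_\circ/4$ of $\mu$. On this event every $\chi_i$ equals 1. Since $\chi_i$ is independent of $y_i$,
$$\|\chi(H^\circ-p^\circ)\|^2=\sum_i\Pr(\chi_i=1)\,p_i^\circ(1-p_i^\circ)\sim D_\circ.$$
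Lemma 1(b) gives $\|\chi(H-q)\|^2\sim D$, and (11) proves the claim. ∎

## D Other Weights and Other Noise

### D.1 Proof of Theorem 2

**Step 1 (the averaging rule).** Let $W(y)$ be the vector of hard weights, and let $W-w^\star=\sum_{S\ne\emptyset}W_S$ be its orthogonal Hoeffding decomposition. Obtain $y'$ by redrawing the coordinates in a uniformly random $K$-set $I$. The rule $(W(y)+W(y'))/2$ has risk
$$\frac D2+\frac12\sum_{S\ne\emptyset}\Pr(S\cap I=\emptyset)\,\|W_S\|^2\le\Big(1-\frac K{2\lambda}\Big)D.$$

**Step 2 (a diffuse prior).** Let $n=\lfloor\mu/2\rfloor$ active candidates occupy ranks $\mu-n+1,\dots,\mu$. Pad as in Appendix B.2, now placing the other candidates at distinct nonzero multiples of $A$, so that their ranks also become deterministic. The active candidate of relative rank $r$ has weight $\log(2/(1+r/n))+O(1/n)$.

Draw the active values independently from $N(0,s^2)$, with $s$ fixed. With $N$ standard normal, put
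$$\kappa=\sqrt{1+s^2},\qquad\omega(z)=\log\frac2{1+\Phi(z)},\qquad\bar\omega(z)=\mathbb E\,\omega\Big(\frac{z+N}\kappa\Big).$$
The relative rank of candidate $i$, divided by $n$, differs from $\Phi(y_i/\kappa)$ by $O(n^{-1/2})$ in $L^2$. Hence $W_i-\omega(y_i/\kappa)$ is $O(n^{-1/2})$ in $L^2$. By Jensen's inequality, so is $w_i^\star-\bar\omega(\theta_i)$. Define
$$A_s=\mathbb E\operatorname{Var}(\omega(y_i/\kappa)\mid\theta_i),\qquad B_s=\mathbb E\operatorname{Var}(\bar\omega(\theta_i)\mid y_i).$$
Then $\mathbb ED=nA_s+o(n)$.

Let reevaluations reveal values exactly. The posterior given $y$ is a product measure, so unrevealed coordinates keep their posteriors, even under adaptive choices. The function $\bar\omega$ is $\varphi(0)/\kappa$-Lipschitz, and $\operatorname{Var}(\theta_i\mid y_i)\le1$. Each answer therefore removes at most $1/(2\pi\kappa^2)$ of the posterior variance of $(\bar\omega(\theta_i))_i$. It follows that
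$$\mathbb ER\ge nB_s-\frac K{2\pi\kappa^2}-o(n),\qquad\text{so}\qquad\gamma\le1-\frac{B_s}{A_s}+\frac K{2\pi\kappa^2A_s\,n}+o(1).$$

**Step 3 (the limit $s\to\infty$).** Both conditional laws in $A_s$ and $B_s$ are Gaussian, with variances $1$ and $s^2/\kappa^2$. The derivatives $\omega'$ and $\omega''$ are bounded. A first-order expansion therefore shows that $\kappa^2A_s$ and $\kappa^2B_s$ both tend to
$$J=\mathbb E\,\omega'(N)^2=\int\frac{\varphi^3}{(1+\Phi)^2}\ge\frac49\cdot\frac1{2\pi\sqrt3}.$$
The last inequality is Jensen's, for the symmetric density proportional to $\varphi^3$. Since $n\sim\lambda/4$ and $K\le\lambda$, letting $\lambda\to\infty$ and then $s\to\infty$ gives $\gamma\le9\sqrt3\,K/\lambda+o(1)$, uniformly in $K$. Finally, $9\sqrt3<16$. ∎

### D.2 Proof of Proposition 3

Use Step 3 of Section 4 with $h_i=\frac14\mathbf 1\{|y_i-\tau_i|\le\frac12\}$. Condition on $y_{-i}$, and by symmetry suppose $v=\tau_i-\theta_i\ge0$. Here $q_i=\mathbb E[H_i\mid y_{-i}]=1-e^{-v}/2$.

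As in Appendix C.1, the conditional gain is smallest when the target is 1. It is therefore at least
$$\frac{e^{-v}}2\int_0^{1/2}\Big(\frac7{16}e^{-z}-\frac1{16}e^z\Big)dz\ge\frac{1-q_i}8\ge\frac{q_i(1-q_i)}8.$$
The proof of Lemma 1(a) uses only independence and the absence of ties. Summing over $i$ gives $D-R\ge\bar D/8\ge D/16$. ∎
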